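# Privacy Is Tolerance: Testing Every Label-Invariant Property from One Private Release

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize the sample complexity of differentially private testing for every label-invariant property of one or several discrete distributions. Suppose that testing the property non-privately with tolerance $\tau$ takes $\mathrm{Tol}(\tau)$ samples. Then testing it with $\xi$-differential privacy takes
$$\inf_\tau\ \big\{\mathrm{Tol}(\tau)+1/(\tau\xi)\big\}$$
samples, up to polylogarithmic factors and an arbitrarily small constant change in the distance parameter. A single private release, computable in polynomial time, attains this bound for all properties simultaneously. The characterization extends to testing with unverified advice, whose accuracy the algorithm need not know.

We also prove two separations. Without label-invariance, the formula fails by a factor polynomial in the domain size. With it, a loss polynomial in the inverse distance parameter is unavoidable.

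## 1 Introduction

Private distribution testing has advanced one problem at a time. Each problem has needed its own statistic, sensitivity analysis and lower bound. Aliakbarpour, Burudgunte, Canonne and Rubinfeld [ABCR25] added unverified public advice to the model, carried out this program for identity and closeness, and proposed going beyond those tasks.

A calculation suggests that a general law exists. Non-privately deciding whether two distributions over $[n]$ are $\tau$-close or $\varepsilon$-far, for $\tau\le c\varepsilon$, takes
$$\frac{n^{2/3}}{\varepsilon^{4/3}}+\frac{\sqrt n}{\varepsilon^2}+\frac{n\tau}{\varepsilon^2}+\frac{n\tau^2}{\varepsilon^4}\tag{1}$$
samples, up to a factor $O(\log n)$ [CJKL22]. Adding $1/(\tau\xi)$ and minimizing over $\tau$ gives
$$\frac{n^{2/3}}{\varepsilon^{4/3}}+\frac{\sqrt n}{\varepsilon^2}+\frac{\sqrt n}{\varepsilon\sqrt\xi}+\frac{n^{1/3}}{\varepsilon^{4/3}\xi^{2/3}}+\frac1{\varepsilon\xi}.$$
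Term by term, this is the sample complexity of $\xi$-private closeness testing [Zha21]. We therefore ask:

> *Is the cost of privacy, with or without advice, always the cost of tolerance? If so, can one private algorithm be near-optimal for all problems at once?*

For fixed distance parameters, we answer both questions positively for all label-invariant properties. We answer the first negatively for general properties.

### 1.1 Related work

Private identity and closeness testing were developed in [CDK17, ADR18, ASZ18, ADKR19, Zha21], and private entropy and support estimation in [AKSZ18]. Augmented testing was introduced in [AIRS24], made private in [ABCR25], and extended non-privately to independence in [AAS26]. Private testing with an untrusted prover is studied in [DDTZ26].

The closest general characterization is that of Canonne, Kamath, McMillan, Smith and Ullman [CKMSU19]. They determine the private sample complexity of distinguishing two *fixed* distributions. Our hypotheses are composite and need not be convex.

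Privacy is closely related to robustness against an adversary who edits the sample after seeing it [DL09, AUZ23, HKMN23]. Tolerance is a weaker requirement, since the distribution is perturbed before sampling. The general conversion of Blanc and Valiant [BV25] turns $s$ samples into $O(s^4\log^2 n)$. Polynomial separations between the two kinds of adversary are known for Gaussian mean testing [CHLLN23] and for deletion-only corruption [BV25]. A characterization needs a nearly linear conversion, which these results do not provide.

For label-invariant properties, we build on several earlier ideas:

- separate treatment of heavy and light labels, as in Valiant's canonical tester [Val11] and in [CFGMS22];
- moment matching [Val11, WY16];
- counting profiles, as in the analysis of profile maximum likelihood [ADOS17];
- preprocessing with an independent sample, as in flattening [DK16].

Private anonymized histograms were studied in [BDB16, Sur19]. Our release uses Suresh's idea [Sur19] of perturbing the prevalences of small counts and interpolating large counts on a geometric grid. That work bounds histogram error and applies the bound to property estimation. Our guarantee compares the release with the best private tester for each property.

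### 1.2 Our results

Let $\mathrm{Tol}(\tau,\varepsilon)$ be the non-private sample complexity of distinguishing inputs $\tau$-close to a property from inputs $\varepsilon$-far from it. Let $\mathrm{Priv}(\varepsilon,\xi)$ be the sample complexity of ordinary $\xi$-private testing. Define
$$M(\varepsilon,\xi)=\inf_{0<\tau\le1}\left\{\mathrm{Tol}(\tau,\varepsilon)+\frac1{\tau\xi}\right\}.\tag{2}$$

**Theorem 1 (informal version of Theorems 6 and 11).** *For every nontrivial label-invariant property of a fixed number of distributions over $[n]$, and every $\gamma\in(0,1]$, writing $M=M(\varepsilon,\xi)$,*
$$\mathrm{Priv}(\varepsilon,\xi)=\Omega(M),\qquad \mathrm{Priv}(\varepsilon+\gamma,\xi)\le M\cdot\left(\frac{\log(2nM)}{\gamma}\right)^{O(1)}.$$
*The upper bound is attained by post-processing a private release that does not depend on the property.*

For fixed $\gamma$, the release consists of polylogarithmically many numbers. With probability $0.95$ it is correct for all properties together. An analyst may therefore choose any number of properties after seeing it, with no further privacy cost and no correction for multiple testing.

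**Theorem 2 (informal version of Theorems 10 and 11).** *The same equivalence holds for augmented testing of every label-invariant property, with arbitrary advice $\hat p$ and an additive slack $\gamma$ in its accuracy $\alpha$. The algorithm is not given $\alpha$. It uses $\hat p$ only to group labels with similar predicted masses.*

We next show that the restrictions in Theorem 1 are needed.

**Theorem 3 (informal version of Theorems 14 and 15).** *There are properties over $[n]$ with constant $\varepsilon$ for which $\mathrm{Priv}(2\varepsilon,\xi)=\Omega(n^{1/40})\,M(\varepsilon,\xi)$. There are label-invariant properties of pairs for which $\mathrm{Priv}(2\varepsilon,\xi)=\Omega(\varepsilon^{-1/14})\,M(\varepsilon,\xi)$.*

Because of the loss in $\gamma$, our general theorems do not recover the finer dependence on polynomially small $\varepsilon$ or $\alpha$ that [ABCR25] obtains for identity and closeness. Also, although the release is efficient, we do not claim efficient post-processing for arbitrary properties.

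### 1.3 Overview of our technical contributions

**Upper bounds.** Suppose typical samples from $p$ and $p'$ have nearly the same frequency statistics. We want to perturb $p$ and $p'$ so that no symmetric test distinguishes them. The obstacle is that an edited sample need not resemble a sample from any distribution. For example, removing collisions from a uniform sample can leave fewer collisions than any distribution on the domain would produce.

We therefore add points to both samples. We insert clusters of repeated points until the statistics of the light labels agree exactly. A cluster of fixed size is not a mixture of Poisson counts, even after subsampling. However, Markov's polynomial inequality shows that it is very close to a *signed* mixture of norm at most 3. Adding the negative part to both sides gives genuine perturbations of both distributions.

This matches the two samples conditionally on their frequency statistics. Those statistics have a short description, so a second round of subsampling makes the conditioning invisible.

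Heavy labels are learned to relative accuracy $O(\gamma)$. This error may greatly exceed $\tau$, so we charge all of it to the distribution that is far from the property. An independent sample decides which labels are heavy, so that this decision does not bias the light counts.

**Lower bounds.** A private tester with $m$ samples automatically tolerates distance $\Omega(1/(\xi m))$. This gives the lower bound in Theorem 1. For the separations, we construct properties whose evidence is spread over many weak correlations. An adversary who sees the sample can reproduce those correlations with few edits, whereas an equally small perturbation of the distribution cannot.

## 2 Preliminaries and Problem Setup

Fix a number $d$ of distributions. Implicit constants may depend on $d$. Throughout, $n\ge2$ and $\xi\in(0,1]$.

An *input* is a tuple $p=(p^1,\dots,p^d)$ of distributions over $[n]$. Its $i$th *row* is $p_i=(p_i^1,\dots,p_i^d)$. We write $|\cdot|$ for the $\ell_1$ norm of a row, and measure distance by
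$$\mathrm{dist}(p,p')=\tfrac12\sum_i|p_i-p'_i|=\sum_{l=1}^d d_{\rm TV}(p^l,p'^l).$$
A dataset with $s$ samples consists of $s$ independent draws from each distribution. Its counts form an array in $(\mathbb N^d)^n$.

For a nonnegative array $\nu$, $\mathrm{Poi}(\nu)$ has independent Poisson entries with those means. For a measure $\phi$ on $\mathbb R_{\ge0}^d$, we write $\mathrm{Poi}(\phi)=\int\mathrm{Poi}(w)\,d\phi(w)$. *Thinning* at rate $r$ keeps each point independently with probability $r$. The law of a thinned count vector $v$ is denoted $\mathrm{Bin}(v,r)$.

**Problem setup.** A property $\mathcal P$ is a set of inputs. An input is $\tau$-close to $\mathcal P$ if some member is within distance $\tau$ of it. It is $\varepsilon$-far if no member is within distance $\varepsilon$.

Given a partition $\Pi$ of $[n]$ into $k$ classes, a *relabeling* is a permutation that preserves each class. It acts on all $d$ distributions together. A property is *$\Pi$-invariant* if it is closed under relabelings, and *label-invariant* if this holds with $k=1$. The *profile* of a count array lists the multiset of nonzero rows in each class. It determines the array up to relabeling.

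**Definition.** A *$(\tau,\varepsilon)$-tester* outputs accept or reject, subject to two requirements:

- It rejects each input $\tau$-close to $\mathcal P$ with probability at most $1/10$.
- It accepts each input $\varepsilon$-far from $\mathcal P$ with probability at most $1/10$.

A *$(\tau,\varepsilon,\alpha)$-augmented tester* for a public distribution $\hat p$ satisfies the same requirements but may also output $\bot$. It must do so with probability at most $1/10$ whenever $d_{\rm TV}(p^1,\hat p)\le\alpha$.

The case $\tau=0$ is the model of [AIRS24, ABCR25]. Thus $\mathrm{Tol}(\tau,\varepsilon)$ is the least sample size of a $(\tau,\varepsilon)$-tester, or infinity if none exists. Likewise, $\mathrm{Priv}(\varepsilon,\xi)$ is the least sample size of a $\xi$-private $(0,\varepsilon)$-tester. A subscript $\alpha$ on $\mathrm{Tol}$, $\mathrm{Priv}$ or $M$ denotes the augmented version.

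**Differential privacy.** An algorithm is $\xi$-private if replacing one sample changes the probability of any output event by a factor of at most $e^\xi$. Adding independent $\mathrm{Lap}(\Delta/\xi)$ noise to a vector of $\ell_1$-sensitivity $\Delta$ is $\xi$-private. We use the following form of the coupling method of [ASZ18].

**Lemma 4.** *If two random datasets have a coupling with expected Hamming distance $h$, then the probability of any output of a $\xi$-private algorithm differs between them by at most $2\xi h$.*

*Proof.* One replacement changes the probability by at most $e^\xi-1\le2\xi$. Sum along a shortest path and take expectations. ∎

**Organization of the paper.** Section 3 constructs the release, and Section 4 adds advice. Section 5 proves the matching lower bound. Section 6 proves the separations.

## 3 Upper Bound for Private Label-Invariant Testing

The main technical result is a private confidence set whose members become indistinguishable after small perturbations. One member, which we call the *anchor*, needs only a perturbation of size $\tau$.

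**Theorem 5.** *Fix a partition with $k$ classes, a sample size $m$, and $\gamma\in(0,1]$. Algorithm 1 is $\xi$-private, and its output $S$ determines a set $\mathcal C(S)$ of inputs. For some*
$$\Lambda=\big(k\log(2nm)/\gamma\big)^{O(1)},$$
*the following hold.*

*(a) On every input $p$, we have $\Pr[p\in\mathcal C(S)]\ge0.95$.*

*(b) Suppose $s\ge1$ and $\tau\in(0,1]$ satisfy*
$$m\ge\Lambda\left(s+\frac1{\tau\xi}\right).\tag{3}$$
*For every $S$ and every anchor $p\in\mathcal C(S)$, there is a law $Q$ on profiles of $s$-sample datasets with the following property. For each $p'\in\mathcal C(S)$ there is a random input $\tilde p'$ such that:*

- *$\tilde p'$ is always $\gamma$-close to $p'$, and is also always $\tau$-close to $p'$ if $p'=p$;*
- *the profile of $s$ samples from $\tilde p'$, averaged over $\tilde p'$, has law within total variation $0.03$ of $Q$.*

To test $\mathcal P$ at distance $\varepsilon'$, apply the following **decision rule**:

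1. Accept if no member of $\mathcal C(S)$ is $\varepsilon'$-far from $\mathcal P$.
2. Otherwise, reject if no member of $\mathcal C(S)$ belongs to $\mathcal P$.
3. Otherwise, output $\bot$.

On the single event $p\in\mathcal C(S)$, the rule never wrongly accepts or rejects, for any property or distance. It remains to rule out $\bot$.

**Theorem 6.** *Suppose a $\Pi$-invariant property has a $(\tau,\varepsilon)$-tester with $s$ samples, and (3) holds. Then the rule at distance $\varepsilon+\gamma$ never outputs $\bot$. Consequently, with $M=M(\varepsilon,\xi)$,*
$$\mathrm{Priv}(\varepsilon+\gamma,\xi)\le M\big(k\log(2nM)/\gamma\big)^{O(1)}.$$

*Proof.* Symmetrize the tester by running it on a uniformly random dataset with the observed profile. This is equivalent to running it on samples from a random relabeling of the input, so its guarantees are preserved.

Suppose $\mathcal C(S)$ contains both $p\in\mathcal P$ and an input $p'$ that is $(\varepsilon+\gamma)$-far. Apply Theorem 5(b) with anchor $p$. Then $\tilde p$ is always $\tau$-close to $\mathcal P$, and $\tilde p'$ is always $\varepsilon$-far. Under $Q$, the tester therefore rejects with probability at most $0.13$ and accepts with probability at most $0.13$. This is a contradiction.

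For the last assertion, take $\tau$ within a factor two of the infimum in (2) and solve (3) for $m$. ∎

### 3.1 The Algorithm

For a sufficiently small constant $c$ and a sufficiently large constant $C$, set
$$\mu=\frac m{100d},\qquad \eta=c\gamma,\qquad B=\left\lceil \frac{C\log(2nm)}{\eta^2}\right\rceil,\qquad V=\{v\in\mathbb N^d:1\le|v|\le4B\}.$$
Let $\mathcal G$ be the set of points of $\eta\mathbb Z^{d+1}$ in $[0,\log(dm)+1]\times[0,2]^d$. For a count vector $x$ with $1\le|x|\le dm$ and for $g\in\mathcal G$, define
$$\iota(x)=\left(\log|x|,\frac x{|x|}\right),\qquad a_g(x)=|x|\prod_{l=0}^d\max\left\{0,1-\frac{|\iota_l(x)-g_l|}\eta\right\}.$$
The products are multilinear interpolation weights, so $\sum_g a_g(x)=|x|$. Finally, set
$$K=k(1+|V|+|\mathcal G|),\qquad \Delta=CB,\qquad t=\left\lceil\frac{\Delta\log(100K)}\xi\right\rceil,\qquad N=(4K+2)t.$$

**Algorithm 1: Private-Profile-Release.**

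1. For each distribution, draw two independent $\mathrm{Poi}(\mu)$ sample sizes. If the two sizes sum to more than $m$ for some distribution, abort. Otherwise, use disjoint samples of these sizes to form count arrays $X$ and $Y$.
2. Call $i$ *heavy* if $|X_i|\ge2B$, and *light* otherwise. In each class, *reserve* the first $N$ light labels, or all of them if there are fewer. Call the other light labels *active*.
3. Form a summary with the following entries for each class $\Gamma$:
   - the number of light labels in $\Gamma$;
   - for each $v\in V$, the number $F_{\Gamma,v}$ of active $i\in\Gamma$ with $Y_i=v$;
   - for each $g\in\mathcal G$, the sum $A_{\Gamma,g}$ of $a_g(X_i)$ over heavy $i\in\Gamma$.
4. Add independent $\mathrm{Lap}(\Delta/\xi)$ noise to these $K$ entries, and release the result $S$.

Call a possible non-aborting pair $(X,Y)$ *typical for $p$* if it satisfies two conditions.

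- **(T1)** For every $i$, both $|X_i-\mu p_i|$ and $|Y_i-\mu p_i|$ are at most $\eta\max\{\mu|p_i|,B\}$.
- **(T2)** On the active labels determined by $X$, a fresh draw from $\mathrm{Poi}(\mu p)$ has the same profile as $Y$ with probability at least $(n+1)^{-K}/100$.

Define $\mathcal C(S)$ as the set of inputs that have a typical pair whose summary is within $t$ of $S$ in every entry. We call such a pair a *witness*. After an abort, $\mathcal C(S)$ is empty.

Since $\eta\le1/3$, condition (T1) implies
$$\begin{aligned}
i\text{ light}&\ \Longrightarrow\ \mu|p_i|\le3B\ \text{ and }\ |Y_i|\le4B,\\
i\text{ heavy}&\ \Longrightarrow\ \mu|p_i|\ge B\ \text{ and }\ |X_i-\mu p_i|\le\eta\mu|p_i|.
\end{aligned}\tag{4}$$

### 3.2 Matching the Heavy Labels

**Lemma 7.** *Let $p,p'\in\mathcal C(S)$ have witnesses with heavy sets $H,H'$. There is a partial matching between $H$ and $H'$, respecting classes, such that*
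$$\sum_{(i,j)\text{ matched}}|p_i-p'_j|+\sum_{i\in H\text{ unmatched}}|p_i|+\sum_{j\in H'\text{ unmatched}}|p'_j|=O\left(\eta+\frac{Kt}\mu\right).$$

*Proof.* Use primes for the second witness. For $i\in H$ and $j\in H'$ in the same class $\Gamma$, put
$$T_{ij}=\sum_g\frac{a_g(X_i)\,a_g(X'_j)}{\max\{A_{\Gamma,g},A'_{\Gamma,g}\}},$$
omitting terms with zero denominator. Put $T_{ij}=0$ across classes. Row $i$ sums to at most $|X_i|$, and column $j$ sums to at most $|X'_j|$. The summaries differ by at most $2t$ per entry, so
$$\sum_{i,j}T_{ij}=\sum_{\Gamma,g}\min\{A_{\Gamma,g},A'_{\Gamma,g}\}\ge\max\Big\{\sum_{i\in H}|X_i|,\sum_{j\in H'}|X'_j|\Big\}-2Kt.\tag{5}$$
If $T_{ij}>0$, then $\|\iota(X_i)-\iota(X'_j)\|_\infty\le2\eta$. Hence
$$|X_i-X'_j|\le(2d\eta+e^{2\eta}-1)|X_i|=O(\eta)|X_i|.$$

The matrix $T_{ij}/\max\{|X_i|,|X'_j|\}$ is doubly substochastic. It is therefore a convex combination of partial matchings within its support. One of these matchings satisfies
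$$\sum_{(i,j)\text{ matched}}\max\{|X_i|,|X'_j|\}\ge\sum_{i,j}T_{ij}.$$
By (4), $\sum_{i\in H}|X_i|\le2d\mu$, so the matched rows differ by $O(\eta\mu)$ in total. By (5), the unmatched counts on either side then sum to at most $2Kt+O(\eta\mu)$. Replacing counts by their means costs another $O(\eta\mu)$, again by (4). Dividing by $\mu$ proves the lemma. ∎

### 3.3 Simulating Clusters by Poisson Mixtures

The next lemma converts insertions into a sample into perturbations of a distribution.

**Lemma 8.** *Let $D\ge6$ be an integer and let $r=1/(8BD^2)$. For every $v\in V$ there are probability measures $\phi_v,\psi_v$ on $\{w\in\mathbb R_{\ge0}^d:|w|\le4B\}$ such that*
$$d_{\rm TV}\Big(\mathrm{Poi}(\phi_v),\ \tfrac12\mathrm{Bin}(v,r)+\tfrac12\mathrm{Poi}(\psi_v)\Big)\le2^{5-D}.$$

*Proof.* Markov's polynomial inequality gives $|f'(0)|\le2D^2\max_{[0,1]}|f|$ for every polynomial $f$ of degree at most $D$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\omega$ on $[0,1]$, of total variation norm at most $2D^2$, with $\int f\,d\omega=f'(0)$ for all such $f$.

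Let $\omega_l$ be $\omega$ placed on the $l$th coordinate axis. Let $\chi$ be the convolution of $v_l$ copies of $\delta_0+r\omega_l$ for each $l$. It has total mass 1, is supported on $\{|w|\le4B\}$, and has norm at most $(1+1/(4B))^{4B}<3$.

We compare generating functions, using the sum of absolute values of the coefficients as the norm. This norm is submultiplicative. Expanding in powers of $z-1$ gives
$$\int e^{w(z-1)}\,d(\delta_0+r\omega)(w)=1+r(z-1)+R(z),$$
where
$$\|R\|\le\frac1{4B}\sum_{j>D}\frac{2^j}{j!}\le\frac{e^42^{-D}}{4B}.$$
The polynomial $1+r(z-1)$ is the Bernoulli generating function and has norm 1. Multiplying the $|v|\le4B$ factors yields
$$\|\mathrm{Poi}(\chi)-\mathrm{Bin}(v,r)\|_1\le(1+\|R\|)^{4B}-1\le2e^42^{-D}.$$

The negative part $\chi_-$ has mass at most 1, because $\chi$ has mass 1 and norm less than 3. Thus
$$\psi_v=\chi_-+(1-\|\chi_-\|)\delta_0,\qquad\phi_v=\frac{\chi+\psi_v}2$$
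are probability measures. The distance in the statement equals $\frac14\|\mathrm{Poi}(\chi)-\mathrm{Bin}(v,r)\|_1\le2^{5-D}$. ∎

We also need a standard contraction property.

**Lemma 9.** *Let $P$ be a law on count arrays, and let $P_J$ be its thinning at rate $1/J$ for an integer $J\ge1$. Then*
$$\mathrm{KL}(P_J\,\|\,\mathrm{Poi}(\nu/J))\le\frac1J\,\mathrm{KL}(P\,\|\,\mathrm{Poi}(\nu)).$$

*Proof.* Assign every point to one of $J$ groups uniformly at random. This does not increase the divergence. Under $\mathrm{Poi}(\nu)$, the groups are independent with law $\mathrm{Poi}(\nu/J)$. Under $P$, each has law $P_J$. Divergence from a product measure is at least the sum of the marginal divergences. ∎

### 3.4 Proof of Theorem 5

**Privacy.** The sample sizes, and hence the decision to abort, are independent of the data. Given the sizes, replacing a sample removes one unit from a count and adds one unit to a count. We bound the effect of each unit change on the summary in $\ell_1$.

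- A change in $Y$ alters at most two entries, each by one.
- A change in $X$ that leaves its label light has no effect.
- Suppose the label switches between light and heavy. The number of light labels changes by one, and the active set gains or loses at most one label. The entries $A_{\Gamma,g}$ change by $2B$ in total.
- Suppose the label stays heavy. Then $\iota(X_i)$ moves by $O(1/|X_i|)$. The vector of interpolation weights is $O(1/\eta)$-Lipschitz, so $(a_g(X_i))_g$ moves by $O(1/\eta)$.

The sensitivity is therefore at most $\Delta$, and the release is $\xi$-private.

**Coverage.** Define $X$ and $Y$ from infinite sample streams, so that they are independent draws from $\mathrm{Poi}(\mu p)$. Markov's inequality bounds the abort probability by $0.02$. The Poisson tail bound
$$\Pr[|\mathrm{Poi}(\lambda)-\lambda|\ge a]\le2e^{-a^2/(2(\lambda+a))}$$
shows that (T1) fails with probability at most $4nd\,e^{-\eta^2B/(4d^2)}\le0.01$.

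Given $X$, there are at most $(n+1)^K$ profiles on the active labels whose nonzero rows lie in $V$. Those violating (T2) have total probability at most $0.01$. By (4), this covers all profiles that can occur under (T1).

Finally, some Laplace variable exceeds $t$ in absolute value with probability at most $0.01$. This proves (a).

**Construction of the perturbations.** Fix $S$ and one witness for each member of $\mathcal C(S)$. Let $p$ be the anchor, with heavy set $H$. Set
$$\pi=\frac{(n+1)^{-2K}}{100},\qquad D=\left\lceil\log_2\frac{3200n}\pi\right\rceil,\qquad r=\frac1{8BD^2},\qquad J=\left\lceil5000\log\frac1\pi\right\rceil.$$

Call a class *rich* if its released number of light labels is at least $N+t$. In every witness, a rich class has exactly $N$ reserved labels, and any other class has fewer than $N+2t$ light labels.

For a rich class $\Gamma$, let $S_{\Gamma,v}$ be the released value of $F_{\Gamma,v}$, and put $F^*_{\Gamma,v}=\lfloor S_{\Gamma,v}+t\rfloor$. These numbers depend only on $S$.

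Now take $p'\in\mathcal C(S)$, with witness $(X',Y')$ and heavy set $H'$. Its deficits
$$e_{\Gamma,v}=F^*_{\Gamma,v}-F'_{\Gamma,v}$$
are integers in $[0,2t]$. We build a random nonnegative array $\nu'$, using the active and reserved labels of this witness.

1. In each rich class, every active label $i$ keeps its row $p'_i$.
2. For each rich class $\Gamma$ and each $v\in V$, choose $2e_{\Gamma,v}$ reserved labels to have type $\phi_v$, and another $2t-e_{\Gamma,v}$ to have type $\psi_v$. Each receives the row $w/(r\mu)$, where $w$ is drawn independently from its type. This uses at most $4Kt$ reserved labels per class, leaving at least $2t$.
3. Place the anchor's rows $p_i$, for $i\in H$, on distinct unused labels in their own classes. Do so deterministically, extending the matching of Lemma 7. If $p'=p$, leave these rows in place.
4. Set all remaining rows to zero.

Step 3 is possible in a rich class because the released number of light labels gives $|H\cap\Gamma|\le|H'\cap\Gamma|+2t$. In every other class, all labels are available.

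**Size of the perturbations.** By (4), the light rows that we remove have total mass at most $3Bk(N+2t)/\mu$. Step 2 adds mass at most $4BkN/(r\mu)$. Step 3 costs $O(\eta+Kt/\mu)$ by Lemma 7, and costs nothing for the anchor.

Each of $B,K,D,J,\xi t$ and $\xi N$ is at most $(k\log(2nm)/\gamma)^{O(1)}$. Choose $c$ small enough and then the exponent in $\Lambda$ large enough. Condition (3) gives, for every realization,
$$\sum_i|\nu'_i-p'_i|\le\begin{cases}\tau\gamma/4&\text{if }p'=p,\\ \gamma/2&\text{in general.}\end{cases}\tag{6}$$
It also makes $r\mu/J$ at least a sufficiently large constant times $s$.

By (6), each of the $d$ columns of $\nu'$ has mass at least $1/2$. Normalizing the columns at most doubles the $\ell_1$ error. The normalized array is therefore an input within the required distance of $p'$.

**A common conditional law.** Draw $\nu'$ and then $W\sim\mathrm{Poi}(r\mu\nu')$. The rows of $W$ are independent. Define a second array $W^\circ$, also with independent rows, as follows.

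- On an active label of a rich class, draw $Y_i^\circ\sim\mathrm{Poi}(\mu p'_i)$ and thin it at rate $r$.
- On a label of type $\phi_v$, toss a fair coin. Draw from $\mathrm{Bin}(v,r)$ on heads, and from $\mathrm{Poi}(\psi_v)$ on tails.
- On any other label, use the same row law as for $W$.

By Lemma 8, the two constructions can be coupled so that
$$\Pr[W\ne W^\circ]\le n2^{5-D}\le\pi/100.$$

Let $E$ be the event that both of the following occur:

- $Y^\circ$ has the same profile as $Y'$ on the active labels of the rich classes;
- for each rich $\Gamma$ and each $v$, exactly half of the $2e_{\Gamma,v}$ coins are heads.

Each of these at most $K$ coin conditions has probability at least $1/(n+1)$. By independence and (T2), $\Pr[E]\ge\pi$. In particular,
$$\Pr[W\ne W^\circ\mid E]\le0.01.\tag{7}$$

Given $E$, the profile of $W^\circ$ is the profile of the following independent rows:

- $F^*_{\Gamma,v}$ rows with law $\mathrm{Bin}(v,r)$, for each rich $\Gamma$ and each $v$;
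- $2t$ rows with law $\mathrm{Poi}(\psi_v)$, for each rich $\Gamma$ and each $v$;
- one row with law $\mathrm{Poi}(r\mu p_i)$ in the class of $i$, for each $i\in H$.

Call this law $Q_0$. It depends on $S$ and the anchor, but not on $p'$.

**Removing the conditioning.** Let $\tilde\nu'$ have the law of $\nu'$ given $E$, and let $\tilde p'$ be its normalization. Bound (6) still holds, since it holds for every realization.

Conditioning on $E$ multiplies the joint density of $(\nu',W)$ by at most $1/\pi$. The chain rule therefore gives
$$\mathbb E\Big[\mathrm{KL}\big(\mathrm{Law}(W\mid\nu',E)\,\big\|\,\mathrm{Poi}(r\mu\nu')\big)\ \Big|\ E\Big]\le\log(1/\pi).$$
Thin $W$ at rate $1/J$. By Lemma 9, Pinsker's inequality and Jensen's inequality, its law given $E$ is within total variation
$$\sqrt{\frac{\log(1/\pi)}{2J}}\le0.01\tag{8}$$
of the mixture $\mathbb E\,\mathrm{Poi}(r\mu\tilde\nu'/J)$.

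Finally, keep a uniformly random set of $s$ points from each column. If some column has too few points, return a fixed dataset. Under the Poisson mixture, this produces $s$ samples from $\tilde p'$, except with probability $0.01$.

Thinning and subsampling commute with relabeling, so they act on profiles. Let $Q$ be the image of $Q_0$ under these two operations. The errors in (7), (8) and the last step sum to $0.03$. This proves (b). ∎

## 4 Upper Bound for Private Augmented Testing

Given advice $\hat p$, round each $\hat p_i$ up to the least number $\bar p_i$ of the form
$$\frac\gamma{4n}\left(1+\frac\gamma4\right)^j,\qquad j=0,1,2,\dots$$
Let $\Pi$ consist of the level sets of $\bar p$. It has $O(\gamma^{-1}\log(n/\gamma))$ classes, and $\|\bar p-\hat p\|_1\le\gamma/2$. Every relabeling $\sigma$ fixes $\bar p$, so
$$d_{\rm TV}(\sigma\hat p,\hat p)\le\gamma/2.\tag{9}$$
Run Algorithm 1 with this partition and with $\gamma/2$ in place of $\gamma$. Now $\Lambda=(\log(2nm)/\gamma)^{O(1)}$.

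**Theorem 10.** *Suppose a label-invariant property has a non-private $(\tau,\varepsilon,\alpha+\gamma)$-augmented tester for $\hat p$ with $s$ samples, and (3) holds. Then the decision rule at distance $\varepsilon+\gamma$ is a $\xi$-private $(0,\varepsilon+\gamma,\alpha)$-augmented tester. Consequently, with $M=M_{\alpha+\gamma}(\varepsilon,\xi)$,*
$$\mathrm{Priv}_\alpha(\varepsilon+\gamma,\xi)\le M\big(\log(2nM)/\gamma\big)^{O(1)}.$$

*Proof.* The partition is public, so privacy follows from Theorem 5. Work on the event that the true input $p$ belongs to $\mathcal C(S)$. It suffices to exclude $\bot$ when $d_{\rm TV}(p^1,\hat p)\le\alpha$.

If the rule outputs $\bot$, then $\mathcal C(S)$ contains an input $p'\in\mathcal P$ and an input $p''$ that is $(\varepsilon+\gamma)$-far. Apply Theorem 5(b) with anchor $p'$. Then:

- every relabeling of $\tilde p'$ is $\tau$-close to $\mathcal P$;
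- every relabeling of $\tilde p''$ is $\varepsilon$-far from $\mathcal P$;
- by (9), every relabeling of $\tilde p$ has its first distribution within $\alpha+\gamma$ of $\hat p$.

Symmetrize the non-private tester as in Theorem 6. Under $Q$, each of its three outputs has probability at most $0.13$. This is impossible. ∎

Neither the release nor the rule uses $\alpha$. The guarantee thus holds for all $\alpha$ simultaneously, including the true error of the advice.

## 5 Lower Bound for Private Testing

This direction needs no symmetry.

**Theorem 11.** *If $\mathcal P$ is nonempty and some input is $\varepsilon$-far from it, then*
$$\mathrm{Priv}(\varepsilon,\xi)=\Omega(M(\varepsilon,\xi)),\qquad\mathrm{Priv}_\alpha(\varepsilon,\xi)=\Omega(M_\alpha(\varepsilon,\xi)).$$

*Proof.* Take a private tester with $m$ samples. Inputs at distance $\tau$ have datasets that can be coupled with expected Hamming distance $\tau m$. By Lemma 4, their output probabilities differ by at most $2\xi\tau m$.

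Any two inputs are within distance $d$. If $20d\xi m<1$, then on any fixed input every output would have probability at most $1/5$, because each output is forbidden on some input. Hence $\tau=1/(20d\xi m)$ is at most 1.

The tester rejects inputs $\tau$-close to $\mathcal P$ with probability at most $1/5$. Since $1/5<1/3$, a plurality vote over a constant number of independent runs restores all error bounds to $1/10$. Thus the tolerant sample complexity and $1/(\tau\xi)$ are both $O(m)$. ∎

Results on tolerance now translate directly into results on privacy. The following is an example.

**Corollary 12.** *Fix a sufficiently small $\varepsilon>0$, and let $\tau_0\le c\varepsilon$ for a sufficiently small constant $c$. Privately distinguishing $d_{\rm TV}(p^1,p^2)\le\tau_0$ from $d_{\rm TV}(p^1,p^2)>\varepsilon$ takes*
$$\tilde\Theta\big(n^{2/3}+\tau_0n+\sqrt{n/\xi}+1/\xi\big)$$
*samples.*

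*Proof.* The distance to the property $\{d_{\rm TV}(p^1,p^2)\le\tau_0\}$ is $(d_{\rm TV}(p^1,p^2)-\tau_0)_+$. By (1), its tolerant complexity at distance $\Theta(\varepsilon)$ is $\tilde\Theta(n^{2/3}+n(\tau_0+\tau))$ for $\tau\le c\varepsilon$. It is also nondecreasing in $\tau$. The infimum in (2) is therefore attained, up to logarithmic factors, at $\tau=\min\{c\varepsilon,(n\xi)^{-1/2}\}$. Apply Theorems 6 and 11, taking $\gamma=\varepsilon/2$ in the former. ∎

## 6 Lower Bounds Beyond Tolerance

In this section, $\kappa$ is an integer tending to infinity, and auxiliary notation is local to each proof. Both constructions use Marton's coupling [Mar86].

**Lemma 13.** *If a random sign vector $f$ has divergence $I$ from the uniform law, then it can be coupled with a uniform sign vector $f'$ so that*
$$\sum_x\Pr[f_x\ne f'_x]^2\le I/2.$$

*Proof.* Reveal the coordinates in order. At each step, maximally couple the conditional law of $f_x$ with a fair sign. Apply Pinsker's and Jensen's inequalities, and sum using the chain rule. ∎

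### 6.1 Lower Bound Without Label-Invariance

**Theorem 14.** *There is a constant $\varepsilon>0$ such that, for infinitely many $n$, some property of one distribution over $[n]$ and some $\xi$ satisfy*
$$M(\varepsilon,\xi)=O(n^{38/40}),\qquad\mathrm{Priv}(2\varepsilon,\xi)=\Omega(n^{39/40}).$$

*Proof.* **The property.** Let $\ell=\kappa^{40}$ and $\beta=2^{-6}$. A *site* is a pair $(j,x)\in\{0,\dots,9\}\times[\ell]$. The domain consists of a site together with a sign, so $n=20\ell$. For $g\in[-1,1]^{10\times\ell}$, define
$$p_g(j,x,\pm)=\frac{1\pm g_j(x)}{20\ell}.$$

Let $G$ be a tensor of order 9 and side $\ell$, to be chosen below. We require $\|G\|\le C_0\sqrt\ell$ for a constant $C_0$, where $\|G\|$ is the maximum of its multilinear form on unit vectors. Put
$$\Phi(g)=\frac{\langle G,g_1\otimes\cdots\otimes g_9\rangle}{\ell^5}+\frac{C_0+2}\ell\sum_xg_0(x),\qquad\mathcal P=\{p_g:\Phi(g)\ge\beta/2\}.$$
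For vectors of Euclidean norm at most $5\sqrt\ell$, telescoping gives
$$|\Phi(g)-\Phi(g')|=O\big(\|g-g'\|_2/\sqrt\ell\big).\tag{10}$$
Moreover, for $g$ in the cube and $u\in[0,1]$,
$$\Phi(g)\ge\beta/2-u\quad\Longrightarrow\quad p_g\text{ is }u\text{-close to }\mathcal P.\tag{11}$$
To see this, replace $g_0$ by $(1-u)g_0+u\mathbf1$. The function $\Phi$ is affine in $g_0$, and it is at least 2 when $g_0=\mathbf1$.

**A tolerant tester.** Set $s=\ell/\kappa^2$ and $\tau=\kappa^{-3}$. Draw $s$ samples from the input $p$, and discard every site that appears. With probability $1-o(1)$, every remaining site has mass at most $2\log\ell/s$. Condition on such an outcome.

On remaining sites, let $a$ and $g$ be $10\ell$ times the sum and the difference, respectively, of the masses of the two signs. Set both to zero on discarded sites. Then $|g|\le a\le20\kappa^2\log\ell$ entrywise. Write $R=\|a-\mathbf1\|_2^2/\ell$.

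A fresh sample of size $\mathrm{Poi}(s)$ gives unbiased empirical estimates $\hat a,\hat g$. They are independent across sites, with entrywise variance at most $v=200\kappa^4\log\ell$. Using an independent copy $\hat a'$, put
$$\hat R=\langle\hat a-\mathbf1,\hat a'-\mathbf1\rangle/\ell.$$
This has mean $R$ and variance at most $(10v^2+2vR)/\ell=o(1+R)$.

If $R\le1$, then $\|g\|_2\le5\sqrt\ell$. In this case $\Phi(\hat g)$ has mean $\Phi(g)$ and variance $o(1)$, as we now check. Expand the tensor term according to the nonempty set $A$ of layers in which the estimation error is used. These terms are orthogonal. Contracting $G$ with the vectors $g_j$ for $j\notin A$ gives squared Frobenius norm at most
$$\ell^{|A|-1}\|G\|^2(25\ell)^{9-|A|}=O(\ell^9),$$
by fixing all but one free index. The total variance, including the linear term, is therefore $O(v^9/\ell)=o(1)$.

Accept if $\hat R\le u^2$ and $\Phi(\hat g)\ge\beta/2-u$, where $u$ is a small constant depending on $\varepsilon$.

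Suppose $p$ is $\tau$-close to $p_{g^*}\in\mathcal P$. Both $\|a-\mathbf1\|_2^2$ and $\|g-g^*\|_2^2$ are at most
$$s+O(\ell\tau\kappa^2\log\ell)=o(\ell).$$
By (10), the tester accepts with probability $1-o(1)$.

Conversely, it rejects with probability $1-o(1)$ unless $R\le2u^2$ and $\Phi(g)\ge\beta/2-2u$. In that case put $g'=g/a$, with $g'=0$ where $a=0$. This vector lies in the cube, and $|g-g'|\le|a-1|$ entrywise. Hence $\Phi(g')\ge\beta/2-O(u)$. Also,
$$d_{\rm TV}(p,p_{g'})\le\|a-\mathbf1\|_1/(10\ell)=O(u).$$
By (11), $p$ is $O(u)$-close to $\mathcal P$. Thus $\mathrm{Tol}(\tau,\varepsilon)=O(s)$ for every fixed $\varepsilon>0$.

**The private lower bound.** Draw uniform sign vectors $f_1,\dots,f_9$ and an independent standard Gaussian tensor $Z$. Set $f_0=0$ and
$$G=Z+\beta\ell^{-4}f_1\otimes\cdots\otimes f_9.$$
A Gaussian tensor of fixed order has norm $O(\sqrt\ell)$ with probability $1-o(1)$ [TS14]. The same bound therefore holds for $G$, which fixes $C_0$. Also, $\Phi(f)$ is Gaussian with mean $\beta$ and variance $1/\ell$, so $p_f\in\mathcal P$ with probability $1-o(1)$.

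Let $f'$ be an independent copy of $f$. Given $G$ satisfying the norm bound,
$$\mathbb E\,\Phi(f')^2=\|G\|_F^2/\ell^{10}=O(1/\ell).$$
Use (10) and the inequality $\|g-f'\|_1\ge\|g-f'\|_2^2/2$ on the cube. They show that $p_{f'}$ is $2\varepsilon$-far from $\mathcal P$ with probability $1-o(1)$, for some constant $\varepsilon>0$.

Take $m=\ell/\kappa$ samples. Their sites are independent of $f$ and $G$. Fix the set $U$ of observed sites in layers 1 to 9. We bound $I(f_U;G)$ by the second-moment calculation for spiked tensors (compare [MRZ15]). Let $f''$ agree with $f$ on $U$ and be resampled independently elsewhere. Since $\mathrm{KL}\le\log(1+\chi^2)$,
$$I(f_U;G)\le\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(G\mid f_U)\,\|\,\mathrm{Law}(Z)\big)\le\log\mathbb E\exp\Big(\beta^2\ell^{-8}\prod_{j=1}^9\langle f_j,f''_j\rangle\Big).$$
The $j$th inner product has absolute value at most $m+|\zeta_j|$, where the $\zeta_j$ are independent sums of at most $\ell$ fair signs. The exponent is consequently at most
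$$\frac18\Big(\frac{m^9}{\ell^8}+\sum_j\frac{\zeta_j^2}\ell\Big).$$
Hoeffding's inequality gives $\mathbb E e^{\zeta_j^2/(8\ell)}=O(1)$. Hence $I(f_U;G)=O(\ell/\kappa^9)$.

Given $G$, couple datasets from $p_f$ and $p_{f'}$ by using the same sites and the same signs in layer 0. Couple $f_U$ with $f'_U$ by Lemma 13. The site multiplicities $N_x$ satisfy $\mathbb E\sum_xN_x^2\le2m$. By Cauchy–Schwarz, the expected Hamming distance, averaged over $G$, is
$$O\big(\sqrt{m\ell/\kappa^9}\big)=O(\ell/\kappa^5).$$

By Markov's inequality, we can fix $G$ such that the norm bound holds, $\Pr[p_f\in\mathcal P\mid G]\ge0.99$, and this conditional expected distance is $O(\ell/\kappa^5)$. Take $\xi=c\kappa^5/\ell$ for a small constant $c$. Lemma 4 rules out a private tester with $m=\ell/\kappa$ samples. On the other hand,
$$M(\varepsilon,\xi)\le O(s)+\frac1{\tau\xi}=O(\ell/\kappa^2).\qquad∎$$

### 6.2 Lower Bound When $\varepsilon$ Is Small

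**Theorem 15.** *For arbitrarily small $\varepsilon$, some label-invariant property of pairs and some $\xi$ satisfy*
$$\mathrm{Priv}(2\varepsilon,\xi)=\Omega(\varepsilon^{-1/14})\,M(\varepsilon,\xi).$$
*The domain size and $M(\varepsilon,\xi)$ are polynomial in $1/\varepsilon$.*

*Proof.* **The property.** Set
$$n=\kappa^7,\quad\rho=n^{-2},\quad w=n^{-3},\quad m=\frac{2n}{\rho^2\kappa^2},\quad s=\frac m\kappa,\quad\varepsilon=\frac\rho{25}.$$
On the domain $\{0,\dots,n\}$, define
$$p_u(i)=\frac{1+\rho u_i}{2n},\qquad q_z(i)=\frac{w(1+z_i)}{2n}\qquad(i\ge1),$$
with the remaining mass on label 0. Let $\mathcal P$ consist of all relabelings of the pairs $(p_z,q_z)$ with $z\in\{\pm1\}^n$.

**A tolerant tester.** Let $\tau=cw$ for a small constant $c$. On input $(p,q)$, draw $s$ samples from $q$ and name the most frequent label 0. Reject if the empirical mass outside this label exceeds $3w$. For each other label, set $\hat z_i=1$ if its empirical mass is at least $w/(2n)$, and set $\hat z_i=-1$ otherwise.

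Estimate
$$R=\sum_{i\ge1}(p(i)-p_{\hat z}(i))^2$$
by the inner product of two independent empirical deviation vectors, each based on $\mathrm{Poi}(s)$ samples. Accept if the estimate is at most $R_0=\varepsilon^2/(8n)$.

The estimate is unbiased. Using $p(i)\le1/n+|p(i)-p_{\hat z}(i)|$, its variance is
$$O\left(\frac{1/n+R}{s^2}+\frac{R/n+R^{3/2}}s\right)=o\big((R+R_0)^2\big),$$
because $s\rho^2=2\kappa^4\gg\sqrt n$.

Suppose the input is $\tau$-close to $(p_z,q_z)$. Since $sw/n=2\kappa^4\gg\log n$, with probability $1-o(1)$ the first check passes and every label with $|q(i)-q_z(i)|\le w/(4n)$ is decoded correctly. There are at most $8cn$ other labels. Therefore
$$\sqrt R\le\rho\sqrt{8c/n}+2\tau\le\sqrt{R_0/2}$$
for small $c$, and the tester accepts with probability $1-o(1)$.

Conversely, outside an event of probability $o(1)$, acceptance implies $R\le2R_0$ and $q(0)\ge1-4w$. The input is then within $\sqrt{nR}+5w\le\varepsilon$ of $(p_{\hat z},q_{\hat z})$. Thus $\mathrm{Tol}(\tau,\varepsilon)=O(s)$.

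**The private lower bound.** Let $z,z'$ be independent uniform sign vectors. Independently, let the $u_i$ be i.i.d., equal to 0 with probability $1/2$ and to each of $\pm\sqrt2$ with probability $1/4$. Consider $m/2$ samples from each of the random inputs
$$(p_z,q_z),\qquad(p_z,q_{z'}),\qquad(p_u,q_{z'}).$$
The first belongs to $\mathcal P$. With probability $1-o(1)$, at least $n/3$ entries of $u$ vanish. The third input is then at distance at least $\rho/12>2\varepsilon$ from $\mathcal P$.

We first compare the first two experiments. Since $\chi^2(p_z\,\|\,p_{\mathbf0})\le\rho^2$, the sample from $p_z$ has mutual information at most $m\rho^2=2n/\kappa^2$ with $z$. Conditionally on this sample, couple $z$ with a uniform $z'$ by Lemma 13. They differ in at most $n/\kappa$ coordinates in expectation. The samples from $q_z$ and $q_{z'}$ can then be coupled with expected Hamming distance at most $mw/\kappa$. For $\xi=\kappa/(20mw)$, the acceptance probabilities differ by at most $1/10$.

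We next show that the last two experiments have total variation distance $o(1)$. It suffices to compare samples of size $\mathrm{Poi}(m)$ from their first distributions. In either experiment, replace the count of label 0 by an independent $\mathrm{Poi}(m/2)$ variable. This costs $O(\rho\sqrt{m/n})=o(1)$ in total variation, because $\mathbb E|\sum_i u_i|$ and $\mathbb E|\sum_i z_i|$ are at most $\sqrt n$.

Put $\lambda=m/(2n)$. The other counts are i.i.d., with respective laws
$$P=\mathbb E\,\mathrm{Poi}(\lambda(1+\rho z_1)),\qquad P'=\mathbb E\,\mathrm{Poi}(\lambda(1+\rho u_1)).$$
Let $P_0=\mathrm{Poi}(\lambda)$ and $\theta=(1-\rho^2)^{-1/2}$. The arithmetic–geometric mean inequality gives $P(x)\ge\theta^{-x}P_0(x)$. Writing $\sigma=\mathrm{Law}(z_1)-\mathrm{Law}(u_1)$, we obtain
$$\begin{aligned}
\chi^2(P'\,\|\,P)&\le\sum_x\theta^x\frac{(P(x)-P'(x))^2}{P_0(x)}\\
&=\iint\exp\Big(\lambda(\theta-1)(1+\rho a+\rho b)+\frac{\theta ab}{\kappa^2}\Big)\,d\sigma(a)\,d\sigma(b).
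\end{aligned}$$
Here $\lambda(\theta-1)=O(\kappa^{-2})$, and the moments of $\sigma$ of orders 0 to 3 vanish. The integral is therefore $O(\kappa^{-8}+\rho)=o(1/n)$. Tensorizing over the $n$ labels proves the claim.

It follows that $\mathrm{Priv}(2\varepsilon,\xi)>m/2$, while
$$M(\varepsilon,\xi)\le O(s)+\frac1{\tau\xi}=O(m/\kappa).$$
Since $\kappa=\Theta(\varepsilon^{-1/14})$, the theorem follows. ∎
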